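# Toeplitz Matrix Estimation Beyond Low Rank via Multiscale Random Rulers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of each sample must be read to estimate a Toeplitz covariance matrix that lies near a known family. A rank-$k$ circulant matrix can be recovered from about $k$ lags, and the random ultra-sparse rulers of Lawrence, Li, Musco and Musco measure those lags with about $\sqrt k$ marks. Their construction relies on Fourier sparsity, and on the fact that sparse Fourier transforms sample along arithmetic progressions.

We show that the square-root saving needs neither property. We introduce *multiscale random rulers* and prove that, for *any* family of Toeplitz matrices whose geometry is preserved by $m$ independent uniformly random lags, $\tilde O(\sqrt m)$ marks suffice for near-optimal approximation in the Frobenius norm. For finite families and exact data, such a ruler can replace any procedure that reads $m$ random lags. These results hold even though measuring the random lags themselves can take nearly $m$ marks, and even though a fixed ruler may need nearly $m$ marks as well.

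## 1 Introduction

We consider estimating the covariance matrix $T\in\mathbb R^{d\times d}$ of a mean-zero distribution $\mathcal D$ from independent samples $x^{(1)},\dots,x^{(N)}$. We assume that $T$ is Toeplitz, so that $T_{ij}=t_{|i-j|}$, and we call $s\in[d]=\{0,\dots,d-1\}$ a *lag*. We also assume $\mathbb E x_j^4=O(t_0^2)$ for all $j$, as holds for Gaussians. Following [5], we track two costs.

**Entry Sample Complexity.** This is the size of the set $R\subseteq[d]$ of coordinates that we read. The set is chosen in advance and used for every sample, so $|R|$ counts sensors.

**Vector Sample Complexity.** This is the number $N$ of samples drawn.

Our main concern is the first cost.

### 1.1 Rulers for Low-Rank Matrices

We call $R$ a *ruler* and its elements *marks*. It *measures* the lag $s$ if two marks differ by $s$. Since $r$ marks measure at most $r^2$ lags, a problem that requires $m$ lags requires $\sqrt m$ marks.

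This bound can be approached for low-rank matrices. Qiao and Pal [16] use $O(\sqrt k)$ marks for rank $k$, assuming that the frequencies of $T$ are separated. Lawrence, Li, Musco and Musco [10] dispense with separation for circulant matrices. They observe that a hashing-based sparse Fourier transform reads a few random progressions of length $\tilde O(k)$, each of which has a ruler with $\tilde O(\sqrt k)$ marks. Hügel, Rauhut and Strohmer [8] obtain a similar saving for sparse radar scenes on a grid.

For general nearly low-rank Toeplitz matrices, the bounds in [5, 9, 13] are larger polynomials in $k$. Cai, Chen, Shao and Wang [3] recently learned $k$-Fourier-sparse signals from $\tilde O(k)$ random time samples, which in our setting would count lags and not marks.

### 1.2 Random Lags for General Families

Many covariance models are simple without having low rank. Romero, López-Valcarce and Leus [17] characterize when a given ruler identifies a linear family, and show that a ruler that works for all linear families must measure every lag.

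The usual way to exploit a general model is to sample lags independently at random. However, as remarked in [10], fully random lags appear incompatible with sparse rulers. A counting argument of Erdős and Newman [6] confirms this. A ruler with $2\le r\le\sqrt d$ marks measures $m$ uniformly random lags with probability at most $2^{-m}$, and there are at most $d^r$ such rulers. So for $m\le\sqrt d$, measuring these lags typically takes $\Omega(m/\log d)$ marks.

This leaves open whether a ruler could learn just as much from *other* lags:

> If a family of Toeplitz matrices can be estimated from $m$ random lags, can it always be estimated with about $\sqrt m$ marks?

### 1.3 Our Contributions

We answer yes in two settings, one robust and one exact. In both, lags may be drawn from any *step distribution*. This is a positive distribution $\pi$ on $[d]$ that is constant on each of $M$ intervals, called *blocks*, which partition $[d]$ and whose lengths are powers of two. The uniform distribution has $M\le1+\log_2d$.

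The lag $s$ occupies $w_s$ entries of a matrix, where $w_0=d$ and $w_s=2(d-s)$ for $s\ge 1$. For a symmetric Toeplitz matrix $B$ with first column $b$, put
$$f_B(s)=\sqrt{w_s/\pi(s)}\;b_s,\qquad \langle f,g\rangle=\sum_s\pi(s)f(s)g(s).$$
Then $\|f_B\|=\|B\|_F$, and we identify $B$ with $f_B$. Throughout, $d\geq 2$, and $\mathcal F$ is a closed set of at least two symmetric Toeplitz matrices. Its normalized differences form the set
$$\mathcal H=\{f_{B-B'}/\|B-B'\|_F:\ B\ne B'\in\mathcal F\}.$$

**Definition 1 (Embedding by Random Lags).** We say that $m$ random lags *$\eta$-embed* $\mathcal F$ if $m\ge\eta^{-2}$ and, for independent $s_1,\dots,s_m\sim\pi$,
$$\mathbb E\sup_{h,h'\in\mathcal H}\Big|\frac1m\sum_{i=1}^mh(s_i)h'(s_i)-\langle h,h'\rangle\Big|\le\eta .$$

This is the analogue for $\mathcal F$ of the restricted isometry property.

**Theorem 1 (Robust Estimation).** *Let $\epsilon,\delta\in(0,1/2]$ and $\Lambda=\log_2(dm/\delta)$. Suppose that $m$ random lags $\eta$-embed $\mathcal F$ with $\eta=\epsilon^2/(C\Lambda^6)$, where $C$ is a large absolute constant. Then Algorithm 2 reads $M+O(\sqrt m\,\Lambda^7/\epsilon^2)$ entries from each of $O(\Lambda^4/\delta^2)$ samples. For every Toeplitz covariance $T$, with probability at least $2/3$ it returns $\tilde T\in\mathcal F$ with*
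$$\|T-\tilde T\|_F\le(1+\epsilon)\min_{B\in\mathcal F}\|T-B\|_F+\delta\operatorname{tr}(T).\tag{1}$$

For exact data we need no embedding assumption.

**Theorem 2 (Exact Identification).** *Let $\mathcal F$ be finite and $\gamma=\log(2+\log|\mathcal F|)$. Suppose that some nonadaptive randomized procedure reads $m$ lags, each with marginal law $\pi$, and identifies every $T\in\mathcal F$ with probability at least $2/3$. Then the same can be done from the submatrix $T_{R,R}$, for a random ruler $R$ with $M+O(\sqrt m\,\gamma^{3/2}\log^2d)$ marks.*

Given $\pi$, the family affects only the size of the ruler. As one application, $\tilde O(\sqrt k)$ entries suffice for every stationary linear system with $k$ hidden states, although its covariance typically has full rank (Corollary 12). Here and below, $\tilde O$ hides logarithmic factors, which we have not optimized. Our bounds concern sampling only, and we make no claim about running time.

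**Multiscale Grids for Ruler Design.** At each dyadic scale, our ruler measures the same $n$ random offsets inside each of $n$ random windows of lags. This takes $O(n)$ marks per scale. The resulting lags are highly dependent, and limited independence alone need not preserve even linear rank [4]. In fact, the ruler does not inherit the embedding property (Proposition 13), so no proof by uniform convergence is possible.

Instead we pass predictions from short windows to long ones. Suppose that the model is described by $k$ bits. After we have seen $n$ random windows, a new window holds only about $k/n$ new bits. Then $n$ offsets in that window predict a further lag with error about $k/n^2$. We show that these errors add over the scales instead of multiplying.

The sampling pattern resembles tensor-train cross interpolation [14], which assumes low tensor rank. Grids of correlated queries have also been used to learn DNFs [20]. Our analysis borrows the entropy pinning argument [12], the regret bound for follow-the-regularized-leader [18], energy increment [19], and the idea of learning a shared bias across tasks [2].

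## 2 Multiscale Random Rulers

Let $L=\lfloor\log_2d\rfloor$. For $0\le\ell\le L$, cut each block $J$ into consecutive *level-$\ell$ windows* of length $\min(2^\ell,|J|)$. Write $I_\ell(s)$ for the level-$\ell$ window containing $s$. The level-$0$ windows are singletons, and the level-$L$ windows are the blocks. A window of level $\ell\ge1$ is the union of one or two equally long windows of level $\ell-1$, its *children*.

For a window $I$ and an offset $u\in[2^L]$, put
$$I[u]=\max I-(u\bmod|I|).$$
If $u$ is uniform, then $I[u]$ is uniform on $I$. For a list $U$ of offsets, put $I[U]=\{I[u]:u\in U\}$.

**Definition 2 (Multiscale Random Ruler).** Draw $u_1,\dots,u_n$ uniformly from $[2^L]$ and $y_1,\dots,y_n$ from $\pi$, all independently. A window is *active* if it is a block or a child of some $I_\ell(y_j)$. The ruler of *order* $n$ is
$$R=\{u_i\bmod2^\ell:\ i\le n,\ 0\le\ell\le L\}\ \cup\ \{\max I:\ I\text{ active}\}.$$

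Every $I_\ell(y_j)$ is active. A union of independent rulers is again such a ruler, and the orders add.

**Lemma 3.** *We have $0\in R\subseteq[d]$ and $|R|\le M+4nL$. The ruler measures $I[u_i]$ for every active $I$ and every $i$.*

*Proof.* There are at most $n(L+1)$ offset marks and $M+2nL$ active windows. The marks $\max I$ and $u_i\bmod|I|$ differ by $I[u_i]$. ∎

The next lemma shows that, in terms of entropy, this ruler is as informative as quadratically many independent lags. Let $T$ be a random symmetric Toeplitz matrix taking finitely many values. For fixed sets of lags $A$ and $B$, write $H(A\mid B)$ for the entropy of $(t_s)_{s\in A}$ given $(t_s)_{s\in B}$, in nats.

**Lemma 4.** *Let $Q$ be the set of lags measured by a ruler of order $(L+1)p$, and let $y\sim\pi$. If $T$, the ruler and $y$ are independent, then $\mathbb E\,H(y\mid Q)\le H(T)/p^2$.*

*Proof.* For i.i.d. random sets $A_i$ and fixed $B$, the quantity $\mathbb E H(A_i\mid B\cup A_1\cup\dots\cup A_{i-1})$ is nonincreasing in $i$. So the chain rule gives
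$$p\,\mathbb E H(A_{p+1}\mid B\cup A_1\cup\dots\cup A_p)\le\mathbb E H(A_1\cup\dots\cup A_p\mid B).\tag{2}$$

Take disjoint batches $U_0,\dots,U_L$ of the offsets and $Y_1,\dots,Y_L$ of the $y_j$, each of size $p$. Let $D_\ell(y)$ be the union of $I'[U_{\ell-1}]$ over the children $I'$ of $I_\ell(y)$. Set $Q_0=\emptyset$ and
$$Q_\ell=Q_{\ell-1}\cup\bigcup_{y'\in Y_\ell}D_\ell(y'),\qquad \rho_\ell=\mathbb E H\big(y\mid Q_\ell\cup I_\ell(y)[U_\ell]\big).$$
Clearly $\rho_0=0$. Now let $\ell\ge1$. Given $I=I_\ell(y)$, the lags $y$ and $I[u]$, for $u\in U_\ell$, are i.i.d. and independent of $Q_\ell$. By (2) and subadditivity,
$$p\rho_\ell\le\mathbb E H(I[U_\ell]\mid Q_\ell)\le\mathbb E H(D_\ell(y)\mid Q_\ell)+\sum_{u\in U_\ell}\mathbb E H\big(I[u]\mid Q_\ell\cup D_\ell(y)\big).$$
Applying (2) conditionally on $Q_{\ell-1}$ and $U_{\ell-1}$ bounds the first term by $\mathbb EH(Q_\ell\mid Q_{\ell-1})/p$.

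In each remaining term, $s=I[u]$ has law $\pi$ and is independent of $(Q_{\ell-1},U_{\ell-1})$. Moreover, $D_\ell(y)\supseteq I_{\ell-1}(s)[U_{\ell-1}]$. Each such term is therefore at most $\rho_{\ell-1}$, and
$$\rho_\ell\le\rho_{\ell-1}+\mathbb EH(Q_\ell\mid Q_{\ell-1})/p^2 .$$
Summing gives $\rho_L\le H(T)/p^2$. Finally, $Q\supseteq Q_L\cup I_L(y)[U_L]$ by Lemma 3. ∎

*Proof of Theorem 2.* Fix a prior on $\mathcal F$. Run the given procedure $O(\gamma)$ times and take a majority. This reads a list $\Omega$ of $m'=O(m\gamma)$ lags, and Fano's inequality gives $\mathbb EH([d]\mid\Omega)\le1/12$.

Let $p=\lceil\sqrt{2m'}\rceil$. Let $H_i$ be the expected entropy of $T$ given the lags measured by $i$ independent rulers of order $(L+1)p$. Apply Lemma 4 to the conditional law of $T$ after $i$ rulers, once for each lag of $\Omega$. Subadditivity yields
$$H_{i+1}\le\tfrac1{12}+m'H_i/p^2\le\tfrac1{12}+H_i/2 .$$
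Hence $H_i\le1/3$ for some $i=O(\gamma)$ that does not depend on the prior. A distribution whose largest atom is $q$ has entropy at least $-\log q\ge1-q$. So the most probable matrix is correct with probability at least $2/3$.

There are finitely many matrices and deterministic decoders. The minimax theorem therefore gives one randomized decoder that achieves this probability for every $T\in\mathcal F$. Lemma 3 bounds the number of marks. ∎

## 3 Analysis for General Families

When $T\notin\mathcal F$, the model error can have arbitrarily large entropy, so Lemma 4 no longer suffices. We replace entropy by a strongly convex function that depends only on $\mathcal F$.

**Definition 3 (Regular Family).** A *regularizer* on a compact convex set $K\subset\mathbb R^d$ is a lower semicontinuous function $\psi:K\to\mathbb R$ with minimum $0$ that is $1$-strongly convex with respect to $\|\cdot\|_\infty$. The family $\mathcal F$ is *$(\kappa,\zeta)$-regular* if some such $K$ contains $0$, carries a regularizer $\psi\le\kappa$, and contains a point within $\|\cdot\|$-distance $\zeta$ of each $h\in\mathcal H$.

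### 3.1 From Embeddings to Regularizers

**Lemma 5.** *Let $Z_1,\dots,Z_J\subset\mathbb R^d$ be finite sets with $\|z\|_\infty\le a_j$ on $Z_j$. Then $K=\sum_j\operatorname{conv}Z_j$ has a regularizer bounded by $J\sum_ja_j^2\log|Z_j|$.*

*Proof.* For probability vectors $\theta_j$ on $Z_j$, put
$$h_\theta=\sum_j\sum_{z\in Z_j}\theta_j(z)z,\qquad \varphi(\theta)=J\sum_ja_j^2\,\mathrm{KL}(\theta_j\,\|\,\text{uniform}).$$
By Pinsker's inequality, each divergence is $1$-strongly convex in $\ell_1$. By Cauchy–Schwarz, $\|h_\theta-h_{\theta'}\|_\infty^2\le J\sum_ja_j^2\|\theta_j-\theta'_j\|_1^2$. Hence $\psi(h)=\min\{\varphi(\theta):h_\theta=h\}$ is $1$-strongly convex. It has the stated range, and it is lower semicontinuous by compactness. ∎

We use the following packing bound as a black box. A set $A$ of integer vectors *strongly shatters* a set $V$ of coordinates if there are integers $q_i$ such that, for each $\varepsilon\in\{\pm1\}^V$, some $z\in A$ has $\varepsilon_i(z_i-q_i)\ge1$ for all $i\in V$.

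**Theorem 6 (Alon, Ben-David, Cesa-Bianchi and Haussler [1]).** *Suppose that any two members of $A\subseteq\{1,\dots,b\}^m$ differ by at least $2$ in some coordinate, and that $A$ strongly shatters no set larger than $v\ge1$. Then $\log|A|=O(v\log^2(2mb))$.*

The next proof uses a truncated chain of approximations, in the spirit of [7].

**Lemma 7.** *If $m$ random lags $\eta$-embed $\mathcal F$ and $\eta\le1/2$, then $\mathcal F$ is $(\kappa,\zeta)$-regular with $\kappa=O(\eta m\log^4m)$ and $\zeta^2=O(\eta\log^3m)$.*

*Proof.* Let $\mathcal C=\operatorname{conv}\mathcal H$, which is symmetric. By bilinearity, the supremum in Definition 1 is unchanged if it is taken over $\mathcal C$. With independent random signs $\varepsilon_i$, put
$$X=\mathbb E_\varepsilon\sup_{h,h'\in\mathcal C}\Big|\sum_i\varepsilon_ih(s_i)h'(s_i)\Big| .$$
Inserting random signs into a sum of independent centered vectors at most doubles its expected norm. Since $|\langle h,h'\rangle|\le1$, we get $\mathbb EX\le2\eta m+\sqrt m\le3\eta m$. Put $a_0^2=6\eta m$, so that $X\le a_0^2$ with probability at least $1/2$.

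Suppose that for every sign pattern on a set $V$ of indices, some $h\in\mathcal C$ has $\varepsilon_ih(s_i)\ge a\geq 0$ on $V$. Take $h'$ from the all-plus pattern and average out the signs outside $V$. This gives
$$|V|a^2\le X.\tag{3}$$
In particular, $h(s_i)^2\le X$ for all $i$ and all $h\in\mathcal C$.

*Large values.* Fix $h\in\mathcal H$. With probability at least $1/2$, no $|h(s_i)|$ exceeds $a_0$. Considering the events that exactly one does, we obtain $\mathbb EX\ge\frac m2\|h\mathbf 1_{|h|>a_0}\|^2$. Thus $\|h\mathbf 1_{|h|>a_0}\|^2\le6\eta$.

*Nets.* Let $J=\lceil\log_2m\rceil$ and $a_j=2^{-j}a_0$ for $1\le j\le J$. Suppose that $X\le a_0^2$, and consider the vectors $(\lfloor3h(s_i)/a_j\rfloor)_{i\le m}$ for $h\in\mathcal H$. Their entries lie in a range of $O(m)$ integers.

If these vectors strongly shatter $V$ with witnesses $h_\varepsilon$, then the functions $(h_\varepsilon-h_{-\varepsilon})/2$ satisfy the hypothesis of (3) with $a=a_j/6$. So $|V|\le36\cdot4^j$. By Theorem 6, a subset of $\mathcal H$ whose members pairwise differ by more than $a_j$ at some $s_i$ has size at most $e^{E_j}$. Here $E_j=C_14^j\log^2m$ for a large constant $C_1$.

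Call $h,h'$ *$j$-close* if $\pi(|h-h'|>a_j)\le3E_j/m$. Suppose that $\lfloor e^{E_j}\rfloor+1$ members of $\mathcal H$ are pairwise not $j$-close. The sample then separates every pair by more than $a_j$, except with probability at most $2e^{2E_j}e^{-3E_j}<1/2$. This contradicts the preceding paragraph. Taking a maximal family, we find a set of at most $e^{E_j}$ functions such that every $h\in\mathcal H$ is $j$-close to one of them, say $h_j$.

*Chaining.* Put $h_0=0$, and let $z_j$ be $h_j-h_{j-1}$ clipped to $[-3a_j,3a_j]$. Let $Z_j$ consist of $0$ and all possible $z_j$, so that $\log|Z_j|\le3E_j$. Lemma 5 gives a regularizer bounded by $O(J^2a_0^2\log^2m)=O(\eta m\log^4m)$.

At a given lag, let $j$ be the first index with $|h-h_j|>a_j$. No clipping occurs there before index $j$. Hence $|h-\sum_iz_i|$ is at most $4|h|$ if $j=0$, at most $8a_j$ if $j\ge1$, and at most $a_J$ if there is no such index. Therefore
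$$\Big\|h-\sum_iz_i\Big\|^2\le96\eta+\sum_{j=1}^J64a_j^2\cdot\frac{3E_j}m+a_J^2=O(\eta\log^3m).\qquad∎$$

### 3.2 Estimating Correlations with a Ruler

Fix $K$ and $\psi$ as in Definition 3, with $\kappa\ge1$. Our next goal is to approximate an arbitrary function in the seminorm
$$\|g\|_{\mathcal H}=\sup_{h\in\mathcal H}\langle g,h\rangle .$$
Let $\langle f,g\rangle_I$ be the average of $fg$ over the window $I$. Since $\pi$ is constant on windows, $\mathbb E_{y\sim\pi}\langle f,g\rangle_{I_\ell(y)}=\langle f,g\rangle$ for every $\ell$.

We begin with a single window $I$. Given $c,\lambda>0$, a regularizer $\Psi$ on $K$ and a function $r$, define
$$v_I(r)=\max_{h\in K}\big\{\langle r,h\rangle_I-c\|h\|_I^2-\Psi(h)/\lambda\big\}.$$
Given offsets $u_1,\dots,u_p$, put $s_i=I[u_i]$ and
$$A_i(h)=\sum_{j\le i}\big(r(s_j)h(s_j)-c\|h\|_I^2\big)-\frac p\lambda\Psi(h).$$
Let $h_i$ maximize $A_{i-1}(h)-c\|h\|_I^2$ over $K$, and set $\mathrm{Fit}_I(r)=\frac1p\sum_{i=1}^ph_i$.

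**Lemma 8.** *For independent uniform offsets, $\bar h=\mathrm{Fit}_I(r)$ satisfies*
$$\mathbb E\big[\langle r,\bar h\rangle_I-c\|\bar h\|_I^2\big]\ge v_I(r)-\frac\lambda{2p}\|r\|_I^2 .$$

*Proof.* By strong concavity, for every $h\in K$,
$$\begin{aligned}A_i(h)&\le A_{i-1}(h_i)-c\|h_i\|_I^2-\frac p{2\lambda}\|h-h_i\|_\infty^2+r(s_i)h(s_i)\\&\le\max A_{i-1}+r(s_i)h_i(s_i)-c\|h_i\|_I^2+\frac\lambda{2p}r(s_i)^2 .\end{aligned}$$
Maximize over $h$, sum over $i$ and take expectations. We have $\max A_0=0$ and $\mathbb E\max A_p\ge p\,v_I(r)$, and $h_i$ is independent of $s_i$. Dividing by $p$ and applying Jensen's inequality finishes the proof. ∎

Algorithm 1 keeps one predictor $g_\ell$ for each level. It uses disagreement between consecutive levels to learn a regularizer, which all windows then share. Each level has its own noisy copy $F_\ell$ of the target, because different levels measure a lag with different pairs of marks.

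---

**Algorithm 1: Correlation estimation via a multiscale ruler**

**Input:** functions $F_0,\dots,F_L$ and numbers $\xi>0$, $A\ge1$.

**Output:** a function $\bar g$.

1. Set $c=\xi/L$, $\tau=\lceil A^2L^2\rceil$, $p=\lceil\sqrt{\tau\kappa}\rceil$, $\lambda=p/(2c\tau)$ and $\alpha=2L/\lambda$. Take a ruler of order $\tau p$.
2. Set $g_0=F_0$ and $g_1=\dots=g_L=0$. Throughout, $r_\ell$ denotes $F_\ell-g_\ell$.
3. Perform $\tau$ rounds. Each uses a fresh batch $u_1,\dots,u_p,y_1,\dots,y_p$ of the ruler's draws.
   - For a lag $y$, define
   $$G_y(h)=\sum_{\ell=1}^L\big(\langle g_{\ell-1}-g_\ell,h\rangle_{I_\ell(y)}-3c\|h\|^2_{I_\ell(y)}\big).$$
   - Let $\Psi_j$ be $\psi-\alpha^{-1}\sum_{i\le j}G_{y_i}$, shifted to have minimum $0$. Set $\Psi=\Psi_j$ for a uniformly random $j\in[p]$.
   - On each window $I$ of each level $\ell\ge1$, add $c\,(\mathrm{Fit}_I(r_\ell)-\mathrm{Fit}_I(-r_\ell))$ to $g_\ell$. Omit the second fit when $\ell=L$.
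4. Return the average $\bar g$ of the values that $g_L$ had at the start of the $\tau$ rounds.

---

Each $G_y$ is concave, so $\Psi$ is a regularizer. The restriction of $g_\ell$ to a level-$\ell$ window $I$ depends only on the values $F_\ell(I[u])$ and on the regularizers used so far. In turn, the regularizers and the output depend only on active windows. So the algorithm needs $F_\ell$ only at the lags $I[u]$ with $I$ active of level $\ell$. The updates on other windows are used only in the analysis.

**Lemma 9.** *Suppose that a function $F$ satisfies $\|F\|\le A\xi$ and $\sum_{\ell=0}^L\|F_\ell-F\|^2\le\xi^2/L$, and that $\zeta\le1/(A\sqrt L)$. Then $\mathbb E\|F-\bar g\|_{\mathcal H}\le50\xi$.*

*Proof.* Define
$$\Phi(g)=\max_{h\in K}\big\{\langle F_0-g,h\rangle-3\xi\|h\|^2\big\},\qquad\mathcal E=\sum_{\ell=1}^L\|r_\ell\|^2 .$$
The function $\Phi$ is convex, and it is nonnegative because $0\in K$. We show that a large value of $\Phi(g_L)$ forces $\mathcal E$ to fall. Consider one round, conditioned on the earlier ones.

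*The shared regularizer.* Put $W_j=\max_K(\sum_{i\le j}G_{y_i}-\alpha\psi)$. Then $W_0=0$ and
$$W_{j+1}-W_j=\max_K(G_{y_{j+1}}-\alpha\Psi_j).$$
Averaging over $y\sim\pi$ makes the levels telescope: $\mathbb E_yG_y(h)=\langle F_0-g_L,h\rangle-3\xi\|h\|^2$. Hence $\mathbb EW_p\ge p\Phi(g_L)-\alpha\kappa$. Also $\alpha\kappa/p=4\xi\tau\kappa/p^2\le4\xi$. So, for a fresh $y\sim\pi$,
$$\mathbb E\max_K(G_y-\alpha\Psi)\ge\Phi(g_L)-4\xi.\tag{4}$$

*Splitting among levels.* Write
$$g_{\ell-1}-g_\ell=r_\ell-r_{\ell-1}+(F_{\ell-1}-F_\ell).$$
In $G_y-\alpha\Psi$, give each of these three terms one copy of $-c\|h\|^2_{I_\ell(y)}$. Give each of the first two one copy of $-\Psi/\lambda$, which uses up $-\alpha\Psi$ exactly. Now maximize the pieces separately, after writing the second as an average over the children of $I_\ell(y)$.

The third pieces contribute at most $\sum_\ell\|F_{\ell-1}-F_\ell\|^2/(4c)\le\xi$ in expectation. Since $r_0=0$ and $v_I(0)\le0$, inequality (4) gives
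$$\sum_{\ell=1}^L\mathbb E\,v_{I_\ell(y)}(r_\ell)+\sum_{\ell=1}^{L-1}\mathbb E\,v_{I_\ell(y)}(-r_\ell)\ge\Phi(g_L)-5\xi.\tag{5}$$

*Energy decrease.* On a window $I$, let $h^+$ and $h^-$ be the two fits, with $h^-=0$ at level $L$. The new residual is the average of $r_\ell-2ch^+$ and $r_\ell+2ch^-$. By convexity, its squared norm on $I$ is at most
$$\|r_\ell\|_I^2-2c\big(\langle r_\ell,h^+\rangle_I-c\|h^+\|_I^2\big)-2c\big(\langle-r_\ell,h^-\rangle_I-c\|h^-\|_I^2\big).$$
The offsets of this round are independent of $\Psi$ and of the current residuals. So Lemma 8, inequality (5) and the identity $2c\lambda/p=1/\tau$ give
$$\mathbb E\,\mathcal E_{\rm new}\le(1+1/\tau)\mathcal E-2c\,\Phi(g_L)+10c\xi .$$

Initially $\mathcal E\le L(2A\xi)^2\le4c\tau\xi$. Let $\mathcal E_i$ and $\Phi_i$ denote $\mathcal E$ and $\Phi(g_L)$ after $i\le\tau$ rounds. Since $\Phi\geq 0$, induction gives
$$\mathbb E\Big[\mathcal E_i+2c\sum_{j<i}\Phi_j\Big]\le(1+1/\tau)^i(4\tau+10i)c\xi\le14e\,c\tau\xi .$$
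By convexity and $\tau\le2A^2L^2$, it follows that $\mathbb E\Phi(\bar g)\le20\xi$ and $\mathbb E\|F_L-\bar g\|\le9A\sqrt L\,\xi$.

Finally, given $h\in\mathcal H$, choose $h'\in K$ with $\|h-h'\|\le\zeta$. Then $\|h'\|\le2$, and
$$\begin{aligned}\langle F-\bar g,h\rangle&=\langle F_0-\bar g,h'\rangle+\langle F-F_0,h'\rangle+\langle F-\bar g,h-h'\rangle\\&\le\Phi(\bar g)+12\xi+2\xi+\zeta\big(\xi+\|F_L-\bar g\|\big).\end{aligned}$$
The last bound does not depend on $h$, and its expectation is at most $44\xi$. ∎

### 3.3 Covariance Estimation

We apply Algorithm 1 repeatedly to the residual of the current estimate. A stopping rule in the style of Lepski [11] removes the need to know the distance from $T$ to $\mathcal F$.

Let $\bar T=\frac1N\sum_ix^{(i)}x^{(i)\top}$, and define
$$\bar f_\ell(s)=\sqrt{w_s/\pi(s)}\;\bar T_{a,\,a-s},\qquad a=\max I_\ell(s).$$
These functions are defined at all lags and are independent of the ruler. By the proof of Lemma 3, the values that Algorithm 1 needs involve only coordinates in the ruler. Let $\Pi(z)$ denote a point of $\mathcal F$ nearest to $z$.

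---

**Algorithm 2: Covariance estimation via a multiscale ruler**

**Input:** samples $x^{(1)},\dots,x^{(N)}$ and parameters $\epsilon,\delta$.

**Output:** $\tilde T\in\mathcal F$.

1. Set $S=\lceil\log_2(32/\delta)\rceil$, $A=5000S/\epsilon$, $\sigma_i=2^{1-i}d\,\bar T_{00}$ and $z_0=0$. If $\sigma_0=0$, return $\Pi(0)$.
2. For $i=0,\dots,S-1$:
   - Run Algorithm 1, with an independent ruler, on $F_\ell=\bar f_\ell-\Pi(z_i)$ with $\xi=\sigma_i/(500S)$.
   - Set $z_{i+1}=\Pi(z_i)+\bar g$. If $\|z_{i+1}-z_i\|_{\mathcal H}>3\sigma_i/2$, return $\Pi(z_i)$.
3. Return $\Pi(z_S)$.

---

The orders of the $S$ rulers do not depend on the data, so their union is drawn in advance.

**Lemma 10.** *Let $\mathcal F$ be $(\kappa,\zeta)$-regular with $\kappa\ge1$ and $\zeta\le\epsilon/(5000S\sqrt L)$. Then Algorithm 2 achieves (1) with probability at least $2/3$, using $N=O(L^2S^2/\delta^2)$ samples and $M+O(\sqrt\kappa\,L^4S^4/\epsilon^3)$ entries of each.*

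*Proof.* The combined ruler has order $S\tau p=O(SA^3L^3\sqrt\kappa)$, so Lemma 3 gives the entry bound. We may assume $T\ne0$. Let $f=f_T$, $f^*=\Pi(f)$ and $\Delta=\|f-f^*\|$.

For any $z$, the point $\hat f=\Pi(z)$ satisfies $\|z-\hat f\|\le\|z-f^*\|$. Expanding the squares gives
$$\|f-\hat f\|^2-\Delta^2\le2\langle f-z,f^*-\hat f\rangle\le2\|f-z\|_{\mathcal H}\big(\|f-\hat f\|+\Delta\big).$$
Therefore
$$\|f-\Pi(z)\|\le\Delta+2\|f-z\|_{\mathcal H}.\tag{6}$$

Each entry of $\bar T$ is unbiased with variance $O(t_0^2/N)$, and $\sum_sw_s=d^2$. Hence $\mathbb E\|\bar f_\ell-f\|^2=O(\operatorname{tr}(T)^2/N)$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$,
$$\operatorname{tr}(T)\le\sigma_0\le4\operatorname{tr}(T)\qquad\text{and}\qquad\sum_\ell\|\bar f_\ell-f\|^2\le\frac1L\Big(\frac{\delta\operatorname{tr}(T)}{16000S}\Big)^2 .$$
Condition on such samples. The last quantity is at most $\xi^2/L$ in every stage.

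Let $i^*$ be the first $i$ with $\sigma_i\le\epsilon\Delta/8$ or $i=S$. We claim that, with probability at least $0.8$, we have $\|f-z_i\|_{\mathcal H}\le\sigma_i$ for all $i\le i^*$. This holds for $i=0$ because $\|T\|_F\le\operatorname{tr}(T)$.

Suppose that it holds for some $i<i^*$. By (6), the function $F=f-\Pi(z_i)$ has norm at most $10\sigma_i/\epsilon=A\xi$. By Lemma 9 and Markov's inequality, the claim then fails at $i+1$ with probability at most $1/(5S)$. If it holds at $i+1$, the triangle inequality shows that the algorithm does not stop in stage $i$. A union bound proves the claim.

Every accepted step $i\ge i^*$ moves $z_i$ by at most $3\sigma_i/2$. So the algorithm returns $\Pi(z)$ for some $z$ with $\|f-z\|_{\mathcal H}\le4\sigma_{i^*}$. By (6), the error is at most
$$\Delta+8\sigma_{i^*}\le\Delta+\max\{\epsilon\Delta,\ \delta\operatorname{tr}(T)\}.\qquad∎$$

*Proof of Theorem 1.* We have $L,S,\log m=O(\Lambda)$ and $\eta m\ge1$. Lemma 7 gives $\zeta^2=O(\epsilon^2/(C\Lambda^3))$ and lets us take $1\le\kappa=O(\epsilon^2m/\Lambda^2)$. For large $C$, Lemma 10 applies and gives the stated bounds. ∎

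## 4 Examples and Limitations

We close with two families whose regularity can be checked directly, followed by two limits on what can be improved.

**Corollary 11 (Families with Short Descriptions).** *Suppose that $|\mathcal F|\le2^k$ and that $\|h\|_\infty^2\le\mu$ for all $h\in\mathcal H$. Then (1) is achievable with $M+\tilde O(\sqrt{\mu k}/\epsilon^3)$ entries of $\tilde O(\delta^{-2})$ samples.*

*Proof.* Lemma 5 with $Z_1=\mathcal H\cup\{0\}$ gives $\kappa=O(\mu k)$ and $\zeta=0$. Now apply Lemma 10. ∎

Next, let $\mathcal F_k$ consist of the symmetric Toeplitz matrices whose submatrices strictly below the diagonal all have rank at most $k$. It contains every symmetric Toeplitz matrix of rank at most $k$, plus any multiple of the identity. It also contains every covariance with $t_s=v^\top\Gamma^{s-1}v'$ for $s\ge1$, where $\Gamma$ is $k\times k$. This covers all stationary linear systems with $k$ states, with no separation or stability margin required of their poles.

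**Corollary 12 (Linear Systems).** *For $\mathcal F=\mathcal F_k$, the bound (1) is achievable with $\tilde O(\sqrt k/\epsilon^3)$ entries of $\tilde O(\delta^{-2})$ samples.*

*Proof.* Build blocks from left to right. The block starting at $a$ has length $D$, the largest power of two not exceeding $\max\{1,\min(a/2,(d-a)/4)\}$. This gives $M=O(\log d)$ blocks. Let $\pi$ give mass $1/M$ to each.

Take $h=f_B\in\mathcal H$ and a block $[a,a+D)$. If $D=1$, then $|h(a)|\le\sqrt M$. Otherwise, the submatrix $P=(b_{a+i-j})_{0\le i,j<2D}$ lies strictly below the diagonal of $B$, so it has rank at most $2k$. Each of its lags occurs at most $2D$ times in $P$ and has $w_s\ge d-a$. Its nuclear norm is therefore at most
$$\sqrt{2k}\,\|P\|_F\le2\sqrt{kD/(d-a)}.$$

We now use a standard argument for trace-class Hankel operators [15]. For unit vectors $v,v'$, the diagonal sums of $vv'^\top$ form their cross-correlation. By Parseval and Cauchy–Schwarz, this is a combination of characters of $\mathbb Z_{4D}$ whose coefficients have $\ell_1$ norm at most $1$.

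The $s$-th diagonal sum of $P$ is $(2D-s)b_{a+s}$. So the singular value decomposition of $P$ gives, for $0\le s<D$,
$$h(a+s)=\phi(s)\sum_\chi c_\chi\chi(s),\qquad\sum_\chi|c_\chi|\le1,$$
where
$$\phi(s)=\frac{2D}{2D-s}\sqrt{\frac{kMw_{a+s}}{d-a}}\le\sqrt{8kM}.$$
Take real parts. On each block, $h$ then lies in the convex hull of $O(d)$ fixed functions, including $0$, that are supported on the block and bounded by $4\sqrt{kM}$. Lemma 5 with $J=M$ gives $\kappa=O(k\log^4d)$ and $\zeta=0$. Now apply Lemma 10. ∎

Our first limitation shows that the ruler must be random.

**Proposition 13 (Fixed Rulers Fail).** *Let $d$ be large, let $1\le r\le\sqrt d/2$, and let $\pi$ be uniform. There is a family of positive definite Toeplitz matrices that is $\eta$-embedded by $O(r\log d/\eta^2)$ random lags for every $\eta\in(0,1)$, yet every ruler with $r$ marks gives the same submatrix for two of its members.*

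*Proof.* The family contains $2dI$ and one matrix $B_R$ for each $r$-subset $R\subseteq[d]$. The matrix $B_R$ has diagonal $2d$, vanishes at the nonzero lags measured by $R$, and has independent random signs at all other lags. It is positive definite by diagonal dominance, and it agrees with $2dI$ on $R\times R$.

Any two rulers together measure at most $d/4$ nonzero lags. By Hoeffding's inequality, two given members therefore differ at $d/10$ or more lags in $[1,d/2]$, except with probability $e^{-\Omega(d)}$. There are at most $(d^r+1)^2=e^{o(d)}$ pairs, so some choice of signs works for all of them.

For this choice, distinct members satisfy $\|B-B'\|_F^2\ge d^2/10$, which gives $\|h\|_\infty^2\le80$ on $\mathcal H$. Hoeffding's maximal inequality then bounds the expectation in Definition 1 by $O(\sqrt{r\log d/m})$. ∎

**The Additive Error Term.** If $T$ has rank $k$, then $\operatorname{tr}(T)\le\sqrt k\|T\|_F$. Taking $\delta=\epsilon/\sqrt k$ gives additive error $\epsilon\|T\|_F$ from $\tilde O(k/\epsilon^2)$ samples. Theorem 1 of [10] asserts error $\epsilon\|T\|_F+2\min_{\operatorname{rank}B\le k}\|T-B\|_F$ from this many samples for *every* circulant $T$. That stronger statement is false.

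To see this, take $k=1$, $\epsilon=1/4$, and Gaussians with covariances $I$ and $I+10d^{-1/2}\mathbf 1\mathbf 1^\top$. These matrices are $10\sqrt d$ apart, while their permitted errors sum to at most $7\sqrt d$. An estimator must therefore distinguish them. On any $r$ coordinates, their Kullback–Leibler divergence is at most $25r^2/d$, so this requires $Nr^2=\Omega(d)$.

The gap is in Lemma 5 of [10], where the input to the sparse Fourier transform depends on the transform's own random choices. The ruler construction of that paper is unaffected. Our functions $\bar f_\ell$ avoid this dependence, and their variance is the source of the trace in (1).
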